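# How Long a Tail Can Robust Locally Weighted Regression Withstand?

Claude

*Autonomous unpublished manuscript*

Robust locally weighted regression (lowess) removes the effect of long-tailed errors by reweighting. It starts, however, from a least squares fit, which diverges when the errors have tail index $\alpha<1$. We determine when it recovers. We assume equally spaced abscissas, a fixed span, symmetric unimodal errors with power tails, and local fits computed on a fixed grid and joined by straight lines. The critical index is $(\sqrt5-1)/2=.618\ldots$, for every degree and every continuous weight function. Below it, for all small spans, there is a nonvanishing probability that some iteration rejects every point of a window, so that the fit does not exist. Above it, with probability tending to one, all iterates exist and the error is bounded after order $\log\log n$ iterations. If the degree is zero or the rejection constant is large, the error then falls to the level of the bias. Restraining the fall of the scale estimate removes the threshold: the modified local linear smoother attains the optimal uniform rate for twice differentiable functions, under symmetric, strictly unimodal errors with no condition on the tails.

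KEY WORDS: Lowess; Robust estimation; Iterated weighted least squares; Infinite mean; Stable laws; Smoothing.

## 1. INTRODUCTION

Consider a scatterplot whose errors are normal, except for one percent that come from Student's distribution with $\alpha<1$ degrees of freedom. With $n$ points, a local least squares fit of fixed span misses the regression function by an amount of order $n^{(1-\alpha)/\alpha}$. The procedure of Cleveland (1979) is meant to repair such damage. It rejects the points whose residuals exceed six times the median absolute residual, downweights the rest by the bisquare function of Beaton and Tukey (1974), refits, and repeats. But here the residuals are measured from a curve that may be nowhere near the data, and in parts of the plot it is the good points that are rejected. Does the iteration find its way back?

The theory of robust smoothing has mostly dealt with other estimates. Härdle and Gasser (1984) and Fan, Hu, and Truong (1994) study local M-estimates, and Giloni and Simonoff (2001) study the breakdown of robust local fits. Brown, Cai, and Zhou (2008) use local medians to handle errors without a mean. Young, Shah, and Samworth (2026) adapt local polynomials to the error distribution. Lowess is different because all windows share one scale and one set of robustness weights, and because it is defined by an algorithm rather than by a criterion. Shulman (2025) remarks on the difficulty of analyzing it. In linear regression, He and Portnoy (1992) show that a reweighted least squares estimate inherits the rate of its start. We know of no analysis of the lowess iteration from a start that diverges.

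We shall show that the answer changes at the reciprocal of the golden ratio,
$$\alpha_*=(\sqrt5-1)/2 .$$
In the setting of Section 2, with a fixed span and a fixed interpolation grid, the results are these.

1. If $\alpha<\alpha_*$ and the span is small, then with nonvanishing probability a whole window is rejected. We identify an iteration at which this happens (Theorem 1).
2. If $\alpha>\alpha_*$, then with probability tending to one this never happens, and the error is bounded after about $\log\log n/|\log(1-\alpha)|$ iterations. For degree zero this count is sharp. For degree zero, or for any degree with a large rejection constant, the error goes on to fall to the level of the bias (Theorem 2).

The proofs show that the cause of the failure is the speed with which the median residual falls. Theorem 3 gives a remedy, which also covers shrinking spans and fitting at every abscissa.

Some cases remain unsettled. We do not treat $\alpha=\alpha_*$, and Theorems 1 and 2 do not cover fitting at every abscissa without interpolation. For positive degree with the rejection constant equal to six, Theorem 2 gives bounded error only.

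Section 2 describes the procedure and the mechanism, and Section 3 gives examples. Section 4 analyzes the start and a single iteration. The three theorems are proved in Sections 5 to 7.

## 2. THE PROCEDURE AND THE MECHANISM

### 2.1 The Procedure

Let $x_i=i/n$ and $y_i=g(x_i)+\epsilon_i$, for $i=1,\ldots,n$, where $g$ has Lipschitz constant $L$. The $\epsilon_i$ are independent, with a continuous symmetric density $p$ that is strictly decreasing on $[0,\infty)$. Let $s_*$ be the median of $|\epsilon_i|$. Unless otherwise stated,
$$p(x)\sim A|x|^{-1-\alpha}\quad\text{as }|x|\to\infty,\qquad A>0,\quad 0<\alpha<1. \tag{2.1}$$

The weight function $W$ is continuous, even, nonincreasing on $[0,\infty)$, and positive exactly on $(-1,1)$, with $W(0)=1$. Tricube is an example. For a span $0<f\le1$ let
$$h(z)=\max(f/2,\ f-z,\ f-1+z),\qquad W_i(z)=W((x_i-z)/h(z)).$$
The *window* of $z$ is $\{x\in[0,1]:|x-z|<h(z)\}$. It has length $f$, so up to rounding it holds the $fn$ nearest neighbors of $z$.

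Fix a degree $d\ge0$ and an integer $J\ge 8(d+1)/f$. The points $0,1/J,\ldots,1$ are the *knots*, and the intervals between them are the *blocks*. A *polygon* is a continuous function that is linear on each block. Given weights $\delta_i$, the fitted value at a knot $z$ is $P(z)$, where $P$ minimizes
$$\sum_i W_i(z)\,\delta_i\,(y_i-P(x_i))^2 \tag{2.2}$$
among polynomials of degree at most $d$. The *fit* is the polygon through these values. It *exists* if every minimizer is unique. Interpolation from a grid is the usual way of computing lowess and its descendants (Cleveland 1981; Cleveland and Grosse 1991).

Let $B(x)=(1-x^2)^2$ for $|x|<1$ and $B(x)=0$ otherwise. For a curve $u$ and a half-width $w>0$ put
$$\delta_i(u,w)=B((y_i-u(x_i))/w).$$
The start $\hat y_0$ is the fit with all $\delta_i=1$. Given $\hat y_t$, let $s_t$ be the median of $|y_i-\hat y_t(x_i)|$ and let $w_t=cs_t$. Then $\hat y_{t+1}$ is the fit with weights $\delta_i(\hat y_t,w_t)$. The rejection constant $c\ge2$ is fixed; Cleveland's value is 6.

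The procedure *collapses at iteration $t$* if the weights computed from $\hat y_{t-1}$ vanish throughout the window of some knot. Then (2.2) is identically zero and $\hat y_t$ does not exist. A program must supply some further rule in this case, and we do not study such rules.

We write
$$\theta_t=\hat y_t-g,\qquad M=n^{(1-\alpha)/\alpha},$$
and $\|\cdot\|$ denotes the supremum over $[0,1]$. The letter $C$ denotes positive constants that do not depend on $n$.

### 2.2 The Mechanism

The following account is only a guide to the proofs. The start has errors of order $M$, so $s_0$ is of order $M$. Errors confined to a band of half-width $w$ can shift an average by about $w^{1-\alpha}$. Over most of the plot, therefore, each iteration raises the size of the error to the power $1-\alpha$, and $s_t$ is about $M^{(1-\alpha)^t}$.

There can also be a stretch in which the start is so far off that all ordinary points are rejected. There the fit stays at height $M$ until the neighboring windows pull it back. Meanwhile it rests on the stray outliers that happen to lie within $cs_t$ of it. The number of these available for iteration $t$ is about
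$$n\,s_{t-1}M^{-1-\alpha}\approx n^{e(t)/\alpha},\qquad e(t)=\alpha^2+\alpha-1+(1-\alpha)^t. \tag{2.3}$$
The supply runs out if $\alpha^2+\alpha<1$. Thus success in one part of the plot causes failure in another.

For $\alpha<\alpha_*$, let $t_\alpha$ be the least $t\ge1$ with $e(t)\le0$. Since $e(1)=\alpha^2$, we have $t_\alpha\ge2$.

## 3. EXAMPLES

The assumptions hold for Student's distribution with $\alpha$ degrees of freedom and for the symmetric stable law of index $\alpha$. They also hold for any mixture of one of these with a centered normal law. The threshold does not depend on the contaminating fraction, however small.

For $\alpha\le1/2$ we have $t_\alpha=2$, the number of iterations that Cleveland recommends. For $1/2<\alpha\le2-\sqrt2=.586\ldots$ we have $t_\alpha=3$. As $\alpha$ increases to $\alpha_*$, $t_\alpha$ tends to infinity.

For $\alpha=3/4$ the probability of collapse tends to zero. With nonvanishing probability, however, the errors after zero, one, and two iterations are at least of the orders $n^{1/3}$, $n^{1/12}$, and $n^{1/48}$. Two iterations accomplish a great deal, but no fixed number gives bounded error.

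## 4. THE START AND A SINGLE ITERATION

No constant in this section depends on $c$.

### 4.1 The Start

For a function $v$, let $Rv(z)$ be the value at $z$ of the polynomial of degree at most $d$ that minimizes $\int_0^1W((x-z)/h(z))(v-P)^2dx$. Then $Rv(z)=\int_0^1k_z(x)v(x)\,dx$, where $k_z$ is the weight function times a nonzero polynomial of degree at most $d$.

*Lemma 1:* The vector of values $\hat y_0(z)/M$ at the knots converges in distribution. For every piecewise continuous $v$, the vector of values $Rv(z)$ lies in the support of the limit.

*Proof:* We have $\hat y_0(z)=n^{-1}\sum k_{n,z}(x_i)y_i$, where $k_{n,z}\to k_z$ uniformly. By (2.1), the characteristic function of $\epsilon_i$ is $\exp\{-A'|\xi|^\alpha(1+o(1))\}$ as $\xi\to0$, with $A'>0$ (Feller 1971, Ch. XVII). Since $nM=n^{1/\alpha}$, the vector converges to $(\int k_z\,dX)_z$, where $X$ is a symmetric stable process of index $\alpha$.

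This process is the sum of its jumps and has finite variation. With positive probability it has jumps near any finitely many prescribed locations and sizes, while the remaining jumps have arbitrarily small total size. Prescribe the jumps according to a Riemann sum for $\int k_zv$. ∎

### 4.2 An Iteration Far From the Truth

For a polygon $u$ and $w\ge s_*$, let
$$V=1+\|u\|+\|g\|+w.$$
If $\delta_i=\delta_i(u,w)$ is positive, then $|y_i|$ and $|\epsilon_i|$ are at most $V$. The density of $y_i$ lies between two constant multiples of $(1+|y|)^{-1-\alpha}$. Hence
$$E\delta_i\ge C^{-1}wV^{-1-\alpha},\qquad E|y_i|\delta_i\le Cw^{1-\alpha},\qquad Ey_i^2\delta_i\le CwV^{1-\alpha}. \tag{4.1}$$
Such expectations are always computed with $u$ and $w$ held fixed.

We need sums of terms $\xi_i=\omega_i\chi_i\delta_i$. Here $\omega_i$ is either the indicator that $x_i$ lies in an interval, or $W_i(z)(x_i-z)^a$ for a knot $z$ and an integer $0\le a\le2d$. The factor $\chi_i$ is one of $1,\ y_i,\ \epsilon_i,\ |y_i|,\ y_i^2$, and we put $k=0,1,1,1,2$ accordingly.

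*Lemma 2:* With probability tending to one, the following hold for all these sums, all polygons $u$, and all $w\ge s_*$ with $V\le n^{1/\alpha}$. The median of $|y_i-u(x_i)|$ is at least $s_*/2$, and
$$\Big|\sum(\xi_i-E\xi_i)\Big|\le C\Big(V^k\log n\sum E|\xi_i|\Big)^{1/2}+CV^k\log n. \tag{4.2}$$

*Proof:* We have $|\xi_i|\le V^k$ and $\operatorname{var}\xi_i\le V^kE|\xi_i|$. For fixed $u$ and $w$, Bernstein's inequality therefore gives (4.2), with a failure probability below any prescribed power of $n$.

By unimodality,
$$\Pr(|y_i-u(x_i)|\le3s_*/4)\le\Pr(|\epsilon_i|\le3s_*/4)<1/2.$$
So the median is at least $3s_*/4$, except with exponentially small probability.

There are $O(n^2)$ sums. Each depends on $J+2$ parameters, whose ranges and Lipschitz constants are bounded by powers of $n$. A union bound over a grid of polynomial size completes the proof. ∎

Let $\mathcal E$ be the event that the conclusions of Lemma 2 hold and, in addition,

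- at most $n/(2J)$ of the $|y_i|$ exceed a suitable constant $Q$;
- at most $n(\log n)^{-\alpha/2}$ of the $|y_i|$ exceed $\log n$;
- the median of the $|\epsilon_i|$ is at most $2s_*$;
- $\|\hat y_0\|\le M\log n$.

Then $\Pr(\mathcal E)\to1$.

*Lemma 3:* Let $u$ be a polygon with median absolute residual $s$, and let $w=cs$. Suppose that $\mathcal E$ holds, $n$ is large, and
$$V\le n^{1/\alpha},\qquad nwV^{-1-\alpha}\ge\log^2n. \tag{4.3}$$
Then the fit $u^+$ with weights $\delta_i(u,w)$ exists and has the following properties.

1. $\|u^+\|\le CV$.
2. If the weights in a block sum to at least $\kappa n$, where $\kappa>0$ is fixed, then $|u^+|\le C_\kappa w^{1-\alpha}$ on that block and its neighbors.
3. Some block satisfies this condition with $\kappa=B(1/2)/(4J^2)$. The median absolute residual of $u^+$ is at most $Cw^{1-\alpha}$.

*Proof:* Fix a knot $z$. Within distance $f/4$ of $z$ we have $W_i(z)\ge W(1/2)$. Any polynomial $P$ of degree at most $d$ satisfies $|P|\ge\|P\|/C$ on some interval of length $1/C$ in this neighborhood. By (4.1) to (4.3),
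$$\sum W_i\delta_iP(x_i)^2\ge C^{-1}nwV^{-1-\alpha}\|P\|^2.$$
Thus the fit exists. For the fitted polynomial, the left side is at most $\sum W_i\delta_iy_i^2\le CnwV^{1-\alpha}$. This proves 1.

For 2, let $z$ be an endpoint of the block or of a neighbor. The block lies within $2/J\le f/4$ of $z$. For a small $\gamma>0$ depending on $\kappa$, at most $\kappa n/2$ abscissas satisfy $|P(x_i)|<\gamma\|P\|$, whatever the polynomial $P$. Since $\delta_i\le1$, the normal equations give
$$C_\kappa^{-1}n\|P\|^2\le\sum W_i\delta_iP(x_i)^2=\sum W_i\delta_iP(x_i)y_i\le Cnw^{1-\alpha}\|P\|.$$
The last step uses (4.1), (4.2), and the following consequence of (4.3):
$$V\log n\le nwV^{-\alpha}/\log n\le nw^{1-\alpha}/\log n. \tag{4.4}$$

For 3, call a block *heavy* if it has at least $n/(4J^2)$ points with absolute residual at most $s$. These points have weight at least $B(1/2)$. There are at least $n/2$ such points in all, and the blocks that are not heavy hold fewer than $n/(4J)$ of them. The number of heavy blocks is thus at least $J/2-1/4-o(1)$. Being an integer, it is at least $J/2$.

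By 2, we have $|u^+|\le Cw^{1-\alpha}$ on at least $J/2+1$ blocks. More than $n/2+1$ points of these blocks have $|y_i|\le Q$. The new median is therefore at most $Cw^{1-\alpha}+Q$, and $Q$ can be absorbed because $w\ge s_*$. ∎

### 4.3 An Iteration Near the Truth

In the next lemma (2.1) is not assumed, and $f$ and $J\le n$ may depend on $n$. We require only that
$$\zeta=(\log n/(nf))^{1/2}\to0.$$
Let $\Delta=Lf$. If $d\ge1$ and $g''$ is bounded, we may instead take $\Delta=\|g''\|f^2$.

Write $\hat y_0(z)=\sum l_i(z)y_i$ and $\Lambda=\max_z\sum|l_i(z)|$. The $l_i(z)$ are uniformly $O(1/(nf))$, so $\Lambda$ is bounded. With $U=\epsilon/w$, define
$$\rho(w)=E[-UB'(U)]/EB(U).$$
Then $\rho(w)\ge0$, and $\rho(w)\to0$ as $w\to\infty$.

*Lemma 4:* There are constants $\kappa_0>0$ and $C$, depending only on $p$, $W$, and $d$, such that the following holds with probability tending to one. For every curve $u$ and every $w\ge s_*$ with $D=\|u-g\|\le\kappa_0w$, the fit $u^+$ with weights $\delta_i(u,w)$ exists, and
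$$\|u^+-g\|\le\Lambda\rho(w)D+C(D^2/w+w\zeta+\Delta).$$

*Proof:* Take bounded, nonrandom coefficients $\omega_i$ supported on a window. Hoeffding's inequality and a grid of quantiles give
$$\sup_v\Big|\sum\omega_i\{1(\epsilon_i\le v)-\Pr(\epsilon\le v)\}\Big|\le Cnf\zeta,$$
simultaneously for the $O(n)$ coefficient sequences needed below. Integration by parts extends this bound, uniformly in $w$, to $B(U_i)$, $U_iB(U_i)$, and $-U_iB'(U_i)$, where $U_i=\epsilon_i/w$.

Put $\theta_i=u(x_i)-g(x_i)$. Since $B'$ is Lipschitz and $B$ has compact support,
$$\delta_i=B(U_i)+O(D/w),\qquad \delta_i\epsilon_i=wU_iB(U_i)-\theta_iU_iB'(U_i)+O(D^2/w).$$
Express the normal equations in powers of $(x-z)/h(z)$ and divide by $nf$. Their matrix is then $EB(U)$ times the matrix for unit weights, plus $O(\zeta+D/w)$. It is uniformly nonsingular if $\kappa_0$ is small.

The contribution of the errors to $u^+(z)$ is consequently
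$$\frac{\sum l_i\delta_i\epsilon_i}{EB(U)}+O\{(\zeta+D/w)(w\zeta+D)\}.$$
Now $EUB(U)=0$ and $-U_iB'(U_i)\ge0$, so
$$\Big|\sum l_i\delta_i\epsilon_i\Big|\le D\,\Lambda\,E[-UB'(U)]+C(w\zeta+D^2/w).$$
The fit reproduces polynomials, and its coefficients have a bounded absolute sum. Hence the contribution of $g$ is $g(z)+O(\Delta)$. Interpolation adds $O(\Delta)$. ∎

## 5. COLLAPSE BELOW THE THRESHOLD

The count (2.3) does not by itself prove collapse. The fitted curve depends on all of the data, and it might tend to pass through some of them. We shall exclude this by a switching argument, which moves an observation without moving the curve.

*Theorem 1:* Let $\alpha<\alpha_*$ and $f\le1/(8t_\alpha+8)$, in the setting of Section 2.1. For every $d$, $W$, $J$, $c$, and $g$,
$$\liminf_{n\to\infty}\Pr(\text{collapse at iteration }t_\alpha)>0.$$

*Proof:* Write $t=t_\alpha$. Let $\eta>0$ be small and fixed, and put $K=\eta^{-2}$. Constants in this proof, including those implied by $O(\cdot)$, do not depend on $\eta$. We take $n$ large after choosing $\eta$.

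*Step 1. The start.* Let $q$ be the polygon equal to $e^{\lambda z}$ at the knots. At every knot with $h(z)=f/2$, translation invariance gives
$$Rq(z)=\mu q(z),\qquad \mu=\sum_l\pi_le^{\lambda l/J},$$
where $\pi_l$ is the integral of $k_z$ against the tent function centered at $z+l/J$. The $\pi_l$ sum to 1.

Some $\pi_l$ with $l\ne0$ is nonzero. Otherwise the polynomial factor of $k_z$ would have a zero inside each of $2(d+1)$ disjoint tent supports in the right half of the window. We may therefore fix $\lambda$ so that $\mu>0$ and $\mu\ne1$.

Let $v=1$ on $[0,3/4]$ and $v=K(1+\eta q)$ on $(3/4,1]$. Let $\mathcal U$ be the event that $|\hat y_0(z)/M-Rv(z)|<\eta$ at every knot. By Lemma 1, $\liminf\Pr(\mathcal U)>0$.

*Step 2. The iterates.* Define
$$F_j=[0,\ 3/4-(j+1)f],\qquad G_j=[3/4+(j+1)f,\ 1-(j+1)f].$$
For $j\le t-1$ their lengths are at least $5/8$ and $2f$, respectively. The knots that determine a fit on $F_{j+1}$ have their windows in $F_j$, and likewise for $G_{j+1}$ and $G_j$.

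Put $m_0=M$ and $m_{j+1}=\beta m_j^{1-\alpha}$, where
$$\beta=\frac{A}{B(1/c)}\int\operatorname{sign}(x)|x|^{-\alpha}B((x-1)/c)\,dx>0.$$
We claim that on $\mathcal U\cap\mathcal E$, for $0\le j\le t-1$, the fit $\hat y_j$ exists, $\|\hat y_j\|=O(KM)$, and
$$\hat y_j=m_j(1+O(\eta))\ \text{ on }F_j,\qquad s_j=m_j(1+O(\eta)), \tag{5.1}$$
$$\hat y_j=KM(1+\eta\mu^{j+1}q)+O(M)\ \text{ on }G_j. \tag{5.2}$$
The second part of (5.1) follows from the first, because more than half of all points lie in $F_j$ and have $|y_i|\le\log n$. The claim for $j=0$ follows from the definition of $\mathcal U$.

Suppose the claim holds for some $j\le t-2$. For fixed $\eta$, the quantity $nw_jV^{-1-\alpha}$ has order $n^{e(j+1)/\alpha}$, a positive power of $n$. Lemma 3 shows that $\hat y_{j+1}$ exists and is $O(KM)$.

For $x_i\in F_j$, the substitution $y=m_jx$ and dominated convergence give
$$E\delta_i=B(1/c)+O(\eta),\qquad Ey_i\delta_i=B(1/c)\,m_{j+1}(1+O(\eta)).$$
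By (4.2) and (4.4), the sampling errors in the normal equations are of smaller order. Solving these equations gives (5.1) for $j+1$.

For $x_i\in G_j$, a positive weight implies
$$y_i=KM(1+\eta\mu^{j+1}q(x_i))+O(M).$$
By (2.1), the numbers $E\delta_i$ there agree with one another up to a factor $1+O(\eta)$. Apply (4.2) to intervals. It shows that, in any window in $G_j$, the normalized distribution function of the weights is within $O(\eta)$ of the uniform one. Summation by parts then shows that the local fit has coefficients of bounded absolute sum and takes $q$ to $\mu q(z)+O(\eta)$. It also reproduces constants exactly. Since $K\eta^2=1$, we obtain (5.2) for $j+1$.

*Step 3. Moving a point without moving the start.* Fix the window $Z$ of a knot, with $Z\subset G_{t-1}$. Let $\Gamma(x)$ be the vector with entries $W((x-z)/h(z))x^a$, for all knots $z$ and $0\le a\le d$. The start depends on the ordinates only through $\sum\Gamma(x_i)y_i$.

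Choose points of $Z$ whose images form a basis of the span of $\Gamma(Z)$. By continuity they have disjoint neighborhoods $Z_1,\ldots,Z_b$, intervals in $Z$, with the following property. For any $x\in Z$ and any choice of $x^{(l)}\in Z_l$,
$$\Gamma(x)=\sum_l\gamma_l\Gamma(x^{(l)}),\qquad|\gamma_l|\le C. \tag{5.3}$$

Let $i_l$ index the smallest ordinate in $Z_l$. Divided by $n^{1/\alpha}=nM$, the two smallest ordinates in $Z_l$ converge in distribution to two distinct negative points of a Poisson process. So with probability tending to one, each $y_{i_l}$ is below $-\sqrt nM$ and is more than $\sqrt nM$ below every other ordinate in $Z_l$. Let $\Omega$ be the intersection of this event with $\mathcal U\cap\mathcal E$.

Put $\bar w=2cm_{t-1}$, so that $w_{t-1}\le\bar w$ on $\Omega$. For $x_k\in Z$, let
$$H_k=\Omega\cap\{|y_k-\hat y_{t-1}(x_k)|\le\bar w\}.$$
If $\Omega$ occurs and no $H_k$ does, the procedure collapses at iteration $t$.

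For $0\le\tau\le M$, define a map $\Phi_\tau$ on $H_k$ as follows. Take the $\gamma_l$ in (5.3) for $x=x_k$ and $x^{(l)}=x_{i_l}$. Add $\tau$ to $y_k$, and subtract $\tau\gamma_l$ from each $y_{i_l}$. This leaves $\hat y_0$ unchanged.

In fact it leaves $\hat y_0,\ldots,\hat y_{t-1}$ unchanged. The numbers $\mu,\ldots,\mu^t$ are distinct, so (5.2) shows that, for $j\le t-2$, both $y_k$ and $y_k+\tau$ are at distance at least $M/(C\eta)$ from $\hat y_j(x_k)$. For small $\eta$ this exceeds $2cM\ge cs_j$. The points $i_l$ also have absolute residuals above $cs_j$, both before and after the change. Hence, if $\hat y_j$ is unchanged, so are $s_j$ and all of the weights, and the altered points have weight zero. Thus $\hat y_{j+1}$ is unchanged.

*Step 4. Counting.* The indices $i_l$ can be recovered after the change, since they still give the minima. So $\Phi_\tau$ is one-to-one, and it is a translation on each set on which these indices are fixed. It alters $y_k$ by a relative amount $O(\eta^2)$ and each $y_{i_l}$ by a relative amount $o(1)$. By (2.1),
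$$\Pr(\Phi_\tau H_k)\ge\tfrac12\Pr(H_k).$$

On $\Phi_\tau H_k$, the residual $y_k-\hat y_{t-1}(x_k)$ lies within $\bar w$ of $\tau$. The images for $\tau=0,3\bar w,6\bar w,\ldots$ are therefore disjoint, and there are at least $M/(3\bar w)$ of them. By (5.2), they all lie in $\mathcal U\cap\{y_k\in I_k\}$, where $I_k\subset[KM/2,2KM]$ is a nonrandom interval of length $O(M)$.

Let $N$ be the number of $k$ with $x_k\in Z$ and $y_k\in I_k$. It is a sum of independent indicators, with mean $\nu\le CK^{-1-\alpha}n^\alpha$. Thus
$$\sum_k\Pr(H_k)\le\frac{6\bar w}{M}E[N1_{\mathcal U}]\le\frac{6\bar w}{M}\big(\nu\Pr(\mathcal U)+\sqrt\nu\big).$$
Now $\bar wn^\alpha/M=O(n^{e(t)/\alpha})=O(1)$. The sum is therefore at most $CK^{-1-\alpha}\Pr(\mathcal U)+o(1)$. For small $\eta$, the probability of collapse is at least $\frac12\Pr(\mathcal U)-o(1)$. ∎

## 6. RECOVERY ABOVE THE THRESHOLD

Let
$$T=\big\lceil\log\log n/|\log(1-\alpha)|\big\rceil.$$

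*Theorem 2:* Let $\alpha_*<\alpha<1$, in the setting of Section 2.1, with any fixed span.

(a) With probability tending to one, $\hat y_t$ exists for every $t$, and $\|\theta_t\|\le C$ for every $t\ge T+J$.

(b) Suppose that $d=0$, or that $c$ exceeds a constant depending on $p,g,W,d,f$, and $J$. Then with probability tending to one,
$$\|\theta_t\|\le C_0Lf+C(\log n/n)^{1/2}\quad\text{for all }t\ge C\log n,$$
where $C_0$ does not depend on $f$ or $J$.

(c) For each fixed $t$, with probability bounded away from zero, $\theta_t\ge C^{-1}M^{(1-\alpha)^t}$ throughout $[0,1]$. If $d=0$ and $0<\eta<1$, then with probability bounded away from zero, $\theta_t\ge\log n$ throughout $[0,1]$ for all $t\le(1-\eta)T$.

*Proof of (a):* We work on $\mathcal E$. Let $V_t$ be the value of $V$ for $(\hat y_t,w_t)$. As long as (4.3) holds, Lemma 3 gives $V_{t+1}\le CcV_t$ and $s_{t+1}\le C(cs_t)^{1-\alpha}$. Therefore
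$$s_t\le C\,c^{(1-\alpha)/\alpha}\,s_0^{(1-\alpha)^t}, \tag{6.1}$$
with $C$ independent of $c$.

For $t\le T+J$ we obtain $V_t\le M(\log n)^C$. Since $\alpha>\alpha_*$, the quantity $nM^{-1-\alpha}$ is a positive power of $n$. Also $w_t\ge s_*$. Thus (4.3) holds, by induction, for all these $t$. By (6.1), $s_t$ is bounded from $t=T$ onward for as long as (4.3) persists.

Let $t\ge T$, and suppose that (4.3) holds up to time $t+J-1$. By Lemma 3, $\hat y_{t+1}$ is bounded by a constant on some block. Whenever an iterate is bounded on a block, the $E\delta_i$ there are bounded below. By (4.2) and part 2 of Lemma 3, the next iterate is then bounded, by a new constant, on that block and its neighbors.

After $J$ steps all blocks have been reached. So $\|\hat y_{t+J}\|\le C$, with $C$ independent of $t$. This also gives (4.3) at time $t+J$, and (a) follows by induction.

*Proof of (b) for $d=0$:* Put
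$$a(\theta,w)=EB((\epsilon-\theta)/w),\qquad b(\theta,w)=E\epsilon B((\epsilon-\theta)/w).$$
For $\theta>0$,
$$b=\int_0^\infty xp(x)\{B((x-\theta)/w)-B((x+\theta)/w)\}\,dx\ge0, \tag{6.2}$$
$$\theta a-b=\int_0^wxB(x/w)\{p(\theta-x)-p(\theta+x)\}\,dx>0.$$
The ratio $b/(\theta a)$ is even in $\theta$ and extends continuously to $\theta=0$, where it equals $\rho(w)$. Since $p$ is strictly decreasing on $[0,\infty)$, integration by parts shows that $\rho(w)<1$. On compact sets of $(\theta,w)$ the ratio thus lies in $[0,\lambda]$ for some $\lambda<1$.

For $t\ge T+J$, part (a) and (4.2) show that $\hat y_{t+1}(z)$ is, up to $O(\zeta)$, a convex combination of the numbers
$$g(x_i)+\lambda_i\theta_t(x_i),\qquad0\le\lambda_i\le\lambda,$$
over the window of $z$. Hence $(\|\hat y_t\|-\|g\|)_+$ contracts by the factor $\lambda$ at each step, up to $O(\zeta)$. After a bounded number of steps we have $\|\theta_t\|\le2\|g\|+1$ permanently.

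From then on $(\theta_t(x_i),w_t)$ stays in a compact set that does not depend on $f$ or $J$. With the corresponding constant $\lambda_0<1$,
$$\|\theta_{t+1}\|\le\lambda_0\|\theta_t\|+2Lf+O(\zeta).$$
Iterating proves (b).

*Proof of (b) for large $c$:* Let $c'=c^{(1-\alpha)/\alpha}$. Since $\alpha>1/2$, we have $c'/c\to0$ as $c\to\infty$. For $t\ge T$, (6.1) gives $w_t^{1-\alpha}\le Cc'$. By Lemma 3, any block whose weights sum to at least $nB(1/2)/(4J^2)$ forces $|\hat y_{t+1}|\le C_1c'$ on itself and its neighbors. Here $C_1$ does not depend on $c$, and such a block always exists.

Conversely, suppose that $|\hat y_t|\le C_1c'$ on a block. If $c$ is large, the points there with $|y_i|\le Q$ have absolute residuals below $cs_*/4\le w_t/2$. The weights in the block then have the required sum. The same bound therefore spreads to every block, and $\|\theta_t\|/w_t\le Cc'/c$ for $t\ge T+J$. For large $c$, Lemma 4 now gives
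$$\|\theta_{t+1}\|\le\tfrac12\|\theta_t\|+C(w_t\zeta+Lf),$$
and (b) follows.

*Proof of (c):* Apply Lemma 1 with $v=1$. The induction for (5.1) then works with $F_j=[0,1]$ for any fixed number of steps, because every $e(j+1)$ is positive. This proves the first assertion.

For the second, let $d=0$ and use the event $2M\le\hat y_0\le3M$. Its probability is bounded away from zero by Lemma 1. On its intersection with $\mathcal E$, (6.1) gives $w_t\le CM^{(1-\alpha)^t}$.

For $0\le\theta\le2w$, restricting (6.2) to $w/2\le x\le3w$ gives
$$b\ge C^{-1}w^{1-\alpha}\int_{1/2-\theta/w}^{1/2+\theta/w}B\ \ge\ C^{-1}\theta w^{-\alpha}.$$
For $\theta>2w$, every error with positive weight is at least $\theta/2$. In both cases
$$b\ge C^{-1}\theta w^{-\alpha}a,\qquad b\ge C^{-1}\min(1,\theta/w)\,E|\epsilon|B((\epsilon-\theta)/w). \tag{6.3}$$

We show by induction that $\theta_t\ge\gamma^tM^{(1-\alpha)^t}$ for $t\le(1-\eta)T$, where $\gamma>0$ is a small constant. This lower bound exceeds every power of $\log n$ in the stated range. The inductive hypothesis implies that $\theta_t/w_t\ge(\log n)^{-C}$.

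Both $\sum W_iE\delta_i$ and $V_t^{-1}\sum W_iE|\epsilon_i|\delta_i$ are at least $C^{-1}nV_t^{-1-\alpha}$, which exceeds a positive power of $n$. By (4.2) and the second inequality in (6.3), the sums $\sum W_i\delta_i$ and $\sum W_i\delta_i\epsilon_i$ are within a factor of 2 of their expectations. The first inequality in (6.3) now gives
$$\min\theta_{t+1}\ge C^{-1}w_t^{-\alpha}\min\theta_t-2\|g\|,$$
which completes the induction. ∎

For $d=0$, part (b) and a diagonal argument show that the procedure, with $c=6$ and enough iterations, is uniformly consistent when the span tends to zero sufficiently slowly.

## 7. RESTRAINING THE SCALE

In Section 5 the scale fell by a power of $n$ at each step, while part of the fit remained where it was. To prevent this, begin with the largest residual and let the scale fall by at most one half per iteration:
$$\tilde s_0=\max_i|y_i-\hat y_0(x_i)|,\qquad\tilde s_t=\max(s_t,\ \tilde s_{t-1}/2),\qquad w_t=6\tilde s_t. \tag{7.1}$$
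Gradual tightening of this kind is an established device; see Blake and Zisserman (1987) and, for reweighted linear regression, Mukhoty et al. (2019). We must check that it suffices for local linear fitting with the constant 6. Condition (2.1) is not assumed in this section.

*Lemma 5:* If $d=1$, then $\Lambda\le2+o(1)$ as $nf\to\infty$. If $\Pr(|\epsilon|\le w/6)\ge.499$, then $\rho(w)\le.499$.

*Proof:* Let $X$ take the values $(x_i-z)/h(z)$ with probabilities proportional to $W_i(z)$. The Cauchy-Schwarz inequality gives
$$\Big(\sum|l_i(z)|\Big)^2\le\{1-(EX)^2/EX^2\}^{-1}.$$
Up to a uniformly vanishing error from Riemann sums, $X$ has a distribution that is unimodal about 0. By Khinchin's theorem (Feller 1971, Sec. V.9), such a variable is a uniform variable on $[0,1]$ times an independent factor. Hence $(EX)^2\le\frac34EX^2+o(1)$, which proves the first assertion.

Similarly, $U=\epsilon/w$ is a mixture of uniform variables on intervals $[-x,x]$. For one such component, $E[B(U)+2UB'(U)]$ equals
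$$\varphi(x)=\tfrac95\big(x^2-\tfrac{25}{27}\big)^2-\tfrac{44}{81}\quad(x\le1),\qquad\varphi(x)=-\tfrac{8}{15x}\quad(x\ge1).$$
We claim that
$$\varphi(x)\ge.005+\tfrac74\{\min(1,1/(6x))-\tfrac12\}.$$
For $x\le1/6$ this holds because $\varphi(x)>.9$. For $x\ge1$ it holds because $\frac8{15}+\frac7{24}<.87$. In between, both sides decrease in $x$, except that $\varphi$ turns upward after its minimum $-44/81$ in $[.9,1]$. So it suffices to compare the minimum of $\varphi$ with the value of the right side at the left endpoint, on each interval of the partition
$$1/6,\ .19,\ .3,\ .55,\ .75,\ .85,\ .9,\ 1.$$
All seven comparisons hold.

Averaging over the mixture gives
$$(1-2\rho(w))\,EB(U)\ge.005+\tfrac74\{\Pr(|\epsilon|\le w/6)-\tfrac12\}\ge.003.$$
Since $EB(U)\le1$, the lemma follows. ∎

*Theorem 3:* Let $p$ be any continuous symmetric density that is strictly decreasing on $[0,\infty)$. Let $d=1$ and let $g''$ be bounded. Suppose that $f\to0$, $nf/\log n\to\infty$, and $16/f\le J\le n$. Use the scale (7.1). Then with probability tending to one all iterates exist, and
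$$\|\hat y_t-g\|\le C\Big\{f^2+\Big(\frac{\log n}{nf}\Big)^{1/2}\Big\}\quad\text{for all }t\ge\log_2\tilde s_0+C\log n.$$

*Proof:* Given $\eta>0$, choose $K$ with $\Pr(|\epsilon|>K)<\eta$. With probability tending to one, no window contains more than $2\eta nf$ errors that exceed $K$ in absolute value. Then
$$\|\theta_0\|\le C(K+\Delta+\eta\max|\epsilon_i|).$$
Since $\max|\epsilon_i|\to\infty$, we have $w_0\to\infty$ and $\|\theta_0\|/w_0\to0$ in probability.

Choose a constant $w^*\ge24s_*$ such that $\Lambda\rho(w)\le1/8$ for $w\ge w^*$. Put $r_t=\|\theta_t\|/w_t$. While $w_t\ge w^*$ and $r_t$ is small, Lemma 4 and the inequality $w_{t+1}\ge w_t/2$ give
$$r_{t+1}\le r_t/2+C(\zeta+\Delta).$$
Thus $r_t=o(1)$ uniformly during this phase.

The median $s_t$ differs from the median of the $|\epsilon_i|$, which is $s_*+o(1)$, by at most $\|\theta_t\|$. It follows that $w_t$ is halved at every step of this phase. It falls below $w^*$ within $\log_2\tilde s_0+C$ steps, and at that time $\|\theta_t\|=o(1)$.

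From then on, as long as $\|\theta_t\|=o(1)$, we have $6s_*-o(1)\le w_t\le w^*$. Lemmas 4 and 5 give, for large $n$,
$$\|\theta_{t+1}\|\le.999\,\|\theta_t\|+C(\zeta+\Delta).$$
This preserves the condition $\|\theta_t\|=o(1)$. After $C\log n$ further steps it yields the stated bound. ∎

The choice $J=n$ fits at every abscissa. With $f$ of order $(\log n/n)^{1/5}$, the error is $O((\log n/n)^{2/5})$. This is the best possible uniform rate even when the errors are normal (Stone 1982).
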